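# SHARP ERROR BOUNDS IN THE PARETO SUBDIFFERENTIAL SUM RULE FOR CONVEX SET-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laghdir and Echchaabaoui proved an exact sum rule for the weak and proper Pareto subdifferentials of two convex set-valued mappings, one of which is regular subdifferentiable. We determine how much of this rule survives without regularity. The spaces are finite dimensional, and the summand in question is taken at an interior point of its domain and at a strongly efficient point of its value. If it has $n$ variables and slope at most one, and is single-valued to first order up to $\varepsilon$, then the rule holds with an error of at most $3\sqrt{n\varepsilon}$. For $n\ge2$ and $\varepsilon\le1/n$, examples with cones depending on $n$ and $\varepsilon$ show that this is optimal up to an absolute constant. The order $\sqrt\varepsilon$ is also attained for a fixed polyhedral cone in $\mathbb R^4$ when $n\ge3$, and for every semidefinite cone of order at least three when $n\ge5$. For $n=2$ we find the worst error for every ordering cone, up to absolute constants. It is $O(\varepsilon)$ exactly for polyhedral cones, and it has order $\varepsilon^{2/3}$ for semidefinite cones of order at least two.

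**Keywords.** Error bound; Pareto subdifferential; Regular subdifferentiability; Semidefinite cone; Set-valued convex mappings.

## 1. INTRODUCTION

The starting point of this work is a theorem of Laghdir and Echchaabaoui [1], which extends a result of El Maghri and Laghdir [2] from vector mappings to set-valued mappings. For convex $G,F:X\rightrightarrows Y$ satisfying a qualification condition, it states that

$$\partial^\sigma(G+F)(\bar x,\bar v+\bar y)=\partial^\sigma G(\bar x,\bar v)+\partial^sF(\bar x,\bar y),\tag{1.1}$$

provided that $F$ is $\sigma$-regular subdifferentiable at $(\bar x,\bar y)$. Here $\sigma\in\{w,p\}$ refers to weak or proper efficiency, and $\partial^s$ is the strong subdifferential. Earlier, Lin [3] and Taa [4] had obtained an inclusion with two weak subdifferentials on the right-hand side.

For single-valued mappings, regularity was studied by Valadier [5], Zowe [6] and Borwein [7]. In finite dimensions it holds at every interior point of the domain; see Luc, Tan and Tinh [8]. For set-valued mappings it is restrictive. At such a point it forces the mapping to be single-valued to first order, as Theorem 3.2 below shows. The question is therefore how far (1.1) extends to mappings that are only nearly single-valued.

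To measure this, we fix an interior point $e$ of the ordering cone and relax the nontrivial inclusion in (1.1) to

$$\partial^\sigma(G+F)(\bar x,\bar v+\bar y)\subseteq\partial^\sigma G(\bar x,\bar v)+\partial^s\big(F+\delta\|\cdot-\bar x\|e\big)(\bar x,\bar y).\tag{1.2}$$

We assume that $X$ and $Y$ are finite dimensional, that $\bar x$ is interior to $\operatorname{dom}F$, and that $\bar y$ is the least element of $F(\bar x)$. Without the last assumption the right-hand side of (1.2) is empty. Let $\delta(F)$ be the least $\delta$ for which (1.2) holds for all convex $G$. We prove that

$$\omega(F)\le\delta(F)\le3\sqrt{n\,L(F)\,\omega(F)},\qquad n=\dim X,\tag{1.3}$$

where $L(F)$ is the slope of $F$ and $\omega(F)$ measures how far its derivative is from being single-valued.

Our main results are lower bounds. Neither the square root nor the factor $n$ in (1.3) can be improved (Theorem 4.1). For a fixed cone with $\dim Y\ge2$, the worst error among mappings with $L(F)\le1$ and $\omega(F)\le\varepsilon$ has the following exact orders as $\varepsilon\to0$. We write $\mathbb S^k_+$ for the cone of real positive semidefinite $k\times k$ matrices.

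| Ordering cone | Variables | Worst error |
|---|---|---|
| simplicial | $n\ge1$ | $\varepsilon$ |
| polyhedral | $n=2$ | $\varepsilon$ |
| a cone in $\mathbb R^4$ with six facets | $n\ge3$ | $\varepsilon^{1/2}$ |
| $\mathbb S^k_+$, $k\ge2$ | $n=2$ | $\varepsilon^{2/3}$ |
| $\mathbb S^k_+$, $k\ge3$ | $n\ge5$ | $\varepsilon^{1/2}$ |

The two rows with $n=2$ follow from a formula valid for every cone (Theorem 4.3).

The case $\omega(F)=0$ of (1.3) is essentially the single-valued result of [8]. We know of no earlier estimate for $\omega(F)>0$. Our upper bound averages gradients of support functions, as in the generalized Steiner points of Dentcheva [9] and Baier and Farkhi [10]. It is classical that Lipschitz constants of selections grow with the dimension [11]. Our lower bounds, however, must exclude every operator, however it is chosen. The treatment of order intervals in Subsection 4.2 uses Hoffman's bound [12], and is related to the characterization of polyhedra by Walkup and Wets [13] and to Sturm's semidefinite error bounds [14].

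Section 2 fixes the notation. Section 3 describes $\delta(F)$ by scalarization and proves (1.3). Section 4 contains the lower bounds: Subsection 4.1 deals with the square root, and Subsection 4.2 with two variables. Section 5 interprets the results as optimality conditions.

## 2. PRELIMINARIES

Throughout, $X$ is a real normed space of finite dimension $n\ge1$, and $Y\ne\{0\}$ is a finite dimensional real space. The space $Y$ is ordered by a closed, convex, pointed cone $Y_+$, and $e\in\operatorname{int}Y_+$ is fixed. We write $\le$ for the order and $[a,b]$ for order intervals. The set

$$\Lambda:=\{z\in Y^*: z(Y_+)\subseteq\mathbb R_+,\ z(e)=1\}$$

is compact and convex, and $y\ge0$ if and only if $z(y)\ge0$ for all $z\in\Lambda$. We give $Y$ the norm $\|y\|:=\max_{z\in\Lambda}|z(y)|$, whose unit ball is $[-e,e]$. Put $\Lambda^w:=\Lambda$. Let $\Lambda^p$ be the relative interior of $\Lambda$, which consists of its strictly positive elements. Compositions are written $zT$, $zF$, and so on.

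A mapping $G:X\rightrightarrows Y$ is *$Y_+$-convex* if its epigraph $\{(x,y):y\in G(x)+Y_+\}$ is convex. After a translation, all subdifferentials are taken at $(0,0)\in\operatorname{gr}G$, and we omit this point from the notation. Thus $T\in\partial^wG$, respectively $T\in\partial^pG$, means that $0$ is a weakly efficient, respectively Henig properly efficient, point of $(G-T)(X)$. For $z\in\Lambda$ and $\delta\ge0$, set

$$\partial(zG):=\{\xi\in X^*:\xi(x)\le z(y),\ \forall(x,y)\in\operatorname{gr}G\},$$

$$\partial^s_\delta G:=\{T\in L(X,Y):Tx\le y+\delta\|x\|e,\ \forall(x,y)\in\operatorname{gr}G\}.$$

Then $\partial^sG=\partial^s_0G$. The mapping $G$ is *$\sigma$-regular subdifferentiable* if $\partial(zG)=z\,\partial^sG$ for all $z\in\Lambda^\sigma$.

**Theorem 2.1.** [1, Theorems 3.1 and 4.1] *Let $G,F$ be $Y_+$-convex with $0\in G(0)\cap F(0)$, and let $\sigma\in\{w,p\}$.*

(i) *$T\in\partial^\sigma G$ if and only if $zT\in\partial(zG)$ for some $z\in\Lambda^\sigma$.*

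(ii) *If $0\in\operatorname{int}\operatorname{dom}F$, then $\partial(zG+zF)=\partial(zG)+\partial(zF)$ for all $z\in\Lambda$.*

**Definition 2.1.** A mapping $F$ is *admissible* if it is $Y_+$-convex, $0\in\operatorname{int}\operatorname{dom}F$ and $0\in F(0)\subseteq Y_+$.

For admissible $F$ and $z\in\Lambda$, put

$$d_z(x):=\inf\{z(y)/t:\ t>0,\ y\in F(tx)\}.$$

This is the directional derivative at $0$ of the convex function $x\mapsto\inf z(F(x))$. Hence $d_z$ is finite and sublinear, and it is the support function of $\partial(zF)$. The function $z\mapsto d_z(x)$ is concave and upper semicontinuous. Moreover,

$$\partial^s_\delta F=\{T:\ zT\le d_z+\delta\|\cdot\|,\ \forall z\in\Lambda\}.\tag{2.1}$$

**Definition 2.2.** The *slope* of an admissible mapping $F$ is

$$L(F):=\sup\{d_z(x):z\in\Lambda,\ \|x\|\le1\}.$$

Its *width* $\omega(F)$ is the least $\varepsilon\ge0$ for which some mapping $f:X\to Y$ satisfies

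$$d_z(x)\le z(f(x))\le d_z(x)+\varepsilon\|x\|,\qquad\forall x\in X,\ \forall z\in\Lambda.\tag{2.2}$$

The slope is finite, because $d_z$ is bounded above, uniformly in $z$, at the vectors of a basis and at their opposites. Each $d_z$ is $L(F)$-Lipschitz, and the set (2.1) is compact and convex. The choice $f(x)=L(F)\|x\|e$ gives $\omega(F)\le2L(F)$, and the least $\varepsilon$ exists by compactness.

**Remark 2.1.** Condition (2.2) says that the section over $x$ of the tangent cone to the epigraph contains $f(x)$ and lies above $f(x)-\varepsilon\|x\|e$. Thus $\omega(F)=0$ means that $F$ has a contingent epiderivative in the sense of Jahn and Rauh [15].

If $\operatorname{diam}F(x)\le\varepsilon\|x\|$ near $0$, then $\omega(F)\le\varepsilon$. Indeed, choose $y_t\in F(tx)$ and take for $f(x)$ a cluster point of $y_t/t$ as $t\downarrow0$.

## 3. THE ERROR IN THE SUM RULE VIA SCALARIZATION

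The first result turns (1.2) into a property of $F$ alone. The implication (c)$\Rightarrow$(a) follows the proof of [1, Theorem 4.4].

**Theorem 3.1.** *Let $F$ be admissible, $\delta\ge0$ and $\sigma\in\{w,p\}$. The following are equivalent.*

(a) *$\partial^\sigma(G+F)\subseteq\partial^\sigma G+\partial^s_\delta F$ for every $Y_+$-convex $G$ with $0\in G(0)$.*

(b) *This inclusion holds for every constant $G$ whose value is a compact convex set containing $0$.*

(c) *$\partial(zF)\subseteq z\,\partial^s_\delta F$ for every $z\in\Lambda^\sigma$.*

(d) *For every $h\in X$ there is $T\in\partial^s_\delta F$ such that $z(Th)\ge d_z(h)$ for all $z\in\Lambda$.*

*Proof.* Clearly (a) implies (b).

Assume (b), and let $z\in\Lambda^\sigma$. Let $D_z$ be a Euclidean ball of positive radius with $0\in D_z\subseteq\{z\ge0\}$, and take $G\equiv D_z$. Since $z$ is the only element of $\Lambda$ that is nonnegative on $D_z$, Theorem 2.1(i) gives $\partial^\sigma G=\{A:zA=0\}$. If $\xi\in\partial(zF)$, then $\xi(\cdot)e\in\partial^\sigma(G+F)$. Hence $\xi(\cdot)e=A+T$ with $zA=0$ and $T\in\partial^s_\delta F$, so that $\xi=zT$. This is (c).

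Assume (c), and let $A\in\partial^\sigma(G+F)$. By Theorem 2.1 and (c), there are $z\in\Lambda^\sigma$ and $T\in\partial^s_\delta F$ with $z(A-T)\in\partial(zG)$. Thus $A-T\in\partial^\sigma G$, which proves (a).

By comparison of support functions, (c) says that $\partial^s_\delta F\neq\emptyset$ and that, for each $h$, the function

$$z\mapsto\max_{T\in\partial^s_\delta F}\big(z(Th)-d_z(h)\big)$$

is nonnegative on $\Lambda^\sigma$. In particular (d) implies (c). Conversely, this function is finite and convex on $\Lambda$, so (c) makes it nonnegative on all of $\Lambda$. The expression in parentheses is affine in $T$, and convex and lower semicontinuous in $z$. The minimax theorem [16] now gives (d). □

**Definition 3.1.** The *defect* $\delta(F)$ is the least $\delta$ satisfying the conditions of Theorem 3.1. For $0<\varepsilon\le1$, the *worst error* associated with $X$, $Y_+$ and $e$ is

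$$\Delta(\varepsilon):=\sup\{\delta(F):F\text{ admissible},\ L(F)\le1,\ \omega(F)\le\varepsilon\}.$$

Taking $T=\xi(\cdot)e$ in (c) gives $\delta(F)\le2L(F)$. By (d) and compactness, the least $\delta$ exists and does not depend on $\sigma$. By (c), it vanishes exactly when $F$ is $\sigma$-regular subdifferentiable.

**Theorem 3.2.** *Every admissible mapping $F$ satisfies*

$$\omega(F)\le\delta(F)\le3\sqrt{n\,L(F)\,\omega(F)}.$$

*If $Y_+$ is simplicial, that is, generated by a basis of $Y$, then $\delta(F)=\omega(F)$.*

*Proof.* For the first inequality, put $f(h):=Th$, with $T$ given by Theorem 3.1(d).

For the other assertions, fix a unit vector $h$ and $h^*\in X^*$ with $\|h^*\|=h^*(h)=1$. Write $L=L(F)$, and let $f$ satisfy (2.2) with the constant $\omega(F)$.

Let $\varepsilon>\omega(F)$. We show that $\delta(F)\le3\sqrt{nL\varepsilon}$. Since $\delta(F)\le2L$, we may assume that $n\varepsilon<L$. There is a Borel mapping $q:X\to Y$ with

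$$|z(q(x))-d_z(x)|\le\tfrac\varepsilon2\|x\|,\qquad\forall x\in X,\ \forall z\in\Lambda.$$

To obtain it, take $f-\frac12\omega(F)e$ on a fine finite net of the unit sphere. Extend it to the sphere as a piecewise constant mapping, and then to $X$ by positive homogeneity.

For $r>0$, let $\rho$ be the probability density proportional to $\exp(-\|x\|/r)$. Then $\int\|x\|\rho(x)\,dx=nr$, and $|\nabla\rho(x)(v)|\le\|v\|\rho(x)/r$ almost everywhere. Define

$$Sv:=-\int q(h+x)\,\nabla\rho(x)(v)\,dx,\qquad \xi_z:=\int\nabla d_z(h+x)\,\rho(x)\,dx.$$

We have $\xi_z\le d_z$. Integration by parts gives

$$\|zS-\xi_z\|\le\beta:=\frac{\varepsilon}{2r}(1+nr).$$

By homogeneity, $\nabla d_z(h+x)(h)\ge d_z(h+x)-L\|x\|$. Since $\rho$ is even, Jensen's inequality yields $\xi_z(h)\ge d_z(h)-Lnr$. Therefore $T:=S+(\beta+Lnr)h^*(\cdot)e$ satisfies $z(Th)\ge d_z(h)$ and

$$zT\le d_z+(\varepsilon/r+n\varepsilon+Lnr)\|\cdot\|,\qquad\forall z\in\Lambda.$$

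For $r=\sqrt{\varepsilon/(nL)}$ the coefficient is at most $3\sqrt{nL\varepsilon}$. Apply Theorem 3.1 and let $\varepsilon\downarrow\omega(F)$.

If $Y_+$ is simplicial, the vertices $z_i$ of $\Lambda$ form a basis of $Y^*$. Choose linear forms $\xi_i\le d_{z_i}$ with $\xi_i(h)=d_{z_i}(h)$, and define $T$ by

$$z_iT=\xi_i+\big(z_i(f(h))-d_{z_i}(h)\big)h^*.$$

Then $Th=f(h)$. The inequality $zT\le d_z+\omega(F)\|\cdot\|$ holds at the vertices, and hence on $\Lambda$ by concavity. Thus $\delta(F)\le\omega(F)$. □

**Example 3.1.** If $\dim Y\ge2$, then $\Delta(\varepsilon)\ge\varepsilon$. Indeed, choose $y_0$ with $\{z(y_0):z\in\Lambda\}=[-1,1]$, and put

$$F(x):=\varepsilon\|x\|\operatorname{conv}\{e-y_0,e+y_0\}.$$

This mapping is admissible because $e\pm y_0\in Y_+$, and $d_z(x)=\varepsilon\|x\|(1-|z(y_0)|)$. Hence $L(F)\le1$, and $f(x)=\varepsilon\|x\|e$ satisfies (2.2). If $z_\pm(y_0)=\pm1$, then $z\mapsto d_z(x)$ vanishes at $z_+$ and $z_-$ and equals $\varepsilon\|x\|$ at their midpoint. So $\omega(F)=\varepsilon$, and $\delta(F)\ge\varepsilon$.

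**Remark 3.1.** (i) Multiplying $F$ by $c>0$ multiplies $L$, $\omega$ and $\delta$ by $c$. If $z$ ranges over the whole polar cone, the inequalities defining these numbers involve $e$ and the norm of $X$ only through $z(e)\|x\|$. A change of $e$ or of the norm therefore changes $\Delta$ by bounded factors.

(ii) Lower bounds for $\Delta$ pass, up to a constant, from a subspace $X_0$ to $X$. It suffices to compose $F$ with a projection onto $X_0$, and to restrict the operators in Theorem 3.1(d) to $X_0$.

(iii) They also pass from $\mathbb S^k_+$ to $\mathbb S^{k'}_+$ for $k'>k$, with $e$ the identity matrix. Bordering the values of $F$ with zeros does not increase $L$ or $\omega$. The upper left block of an operator satisfying (d) for the new mapping satisfies (d) for $F$.

## 4. SHARPNESS OF THE ERROR BOUNDS

The examples of this section come from single-valued mappings whose scalarizations are nearly sublinear.

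**Lemma 4.1.** *Let $f:X\to Y$ be positively homogeneous, and let $\Lambda_0$ be a set with convex hull $\Lambda$. Suppose that for each $z\in\Lambda_0$ there is a sublinear $g_z:X\to\mathbb R$ with $g_z\le zf\le g_z+\varepsilon\|\cdot\|$. Then*

$$F_f(x):=\{f(x_1)+\dots+f(x_m):\ m\ge1,\ x_1+\dots+x_m=x\}$$

*is admissible, $\omega(F_f)\le\varepsilon$, and $L(F_f)\le\sup\{zf(x):z\in\Lambda_0,\ \|x\|\le1\}$. Moreover, for each $h\in X$ there is $T\in L(X,Y)$ such that*

$$zT\le zf+\delta(F_f)\|\cdot\|\quad\text{and}\quad z(Th)\ge g_z(h),\qquad\forall z\in\Lambda_0.\tag{4.1}$$

*Proof.* Convex combinations provide functions $g_z$ with the same properties for the remaining $z\in\Lambda$. The graph of $F_f$ is a convex cone containing the graph of $f$. By subadditivity, $z(y)\ge g_z(x)$ whenever $y\in F_f(x)$. Hence $F_f$ is admissible and $g_z\le d_z\le zf$. The conclusions follow from Definition 2.2 and Theorem 3.1(d). □

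### 4.1. The square root

We first show that the upper bound of Theorem 3.2 is optimal within a factor of $18$.

**Theorem 4.1.** *Let $n\ge2$, $0<\varepsilon\le1/n$ and $X=(\mathbb R^n,\|\cdot\|_1)$. There are a polyhedral ordering cone in $\mathbb R^{n+1}$ and an interior point $e$ for which*

$$\Delta(\varepsilon)\ge\tfrac16\sqrt{n\varepsilon}.$$

*Proof.* Put $k=n-1$, $\eta=\sqrt{k\varepsilon/2}\le1$ and $r=\eta/k$. Let

$$Y_+:=\{(\alpha,\beta,u)\in\mathbb R\times\mathbb R\times\mathbb R^k:\ \alpha\ge\eta\|u\|_\infty,\ \beta\ge\|u\|_1\},\qquad e:=(1,1,0).$$

Then $\Lambda$ is the convex hull of the forms $z_i^\pm=\alpha\pm\eta u_i$, $1\le i\le k$, and $z_\theta=\beta+\langle\theta,u\rangle$, $\theta\in\{-1,1\}^k$. For $(t,x)\in\mathbb R\times\mathbb R^k$, define

$$f(t,x):=\left(\eta r|t|,\ \sum_{i=1}^k\frac{|x_i+rt|+|x_i-rt|}2,\ \Big(\frac{|x_i+rt|-|x_i-rt|}2\Big)_{i=1}^k\right).$$

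We have

$$z_\theta f(t,x)=\sum_i|x_i+\theta_irt|,\qquad 0\le z_i^\pm f(t,x)\le2\eta r|t|=\varepsilon|t|.$$

Lemma 4.1 applies with $g_{z_\theta}=z_\theta f$ and $g_{z_i^\pm}=0$. It gives $L(F_f)\le1$ and $\omega(F_f)\le\varepsilon$.

Put $\delta=\delta(F_f)$, and let $T$ satisfy (4.1) for $h=(1,0)$. Let $U$ be the $k\times k$ matrix of the last component of $x\mapsto T(0,x)$. Since $z_i^\pm f(0,x)=0$, we have $|z_i^\pm T(0,x)|\le\delta\|x\|_1$. Subtracting the two signs gives $|U_{ii}|\le\delta/\eta$, so that $r\operatorname{tr}U\le\delta$.

On the other hand, $z_\theta T(1,0)\ge kr=\eta$. Also $z_\theta f(1,-r\theta)=0$, which gives $z_\theta T(1,-r\theta)\le2\delta$. Thus $z_\theta T(0,r\theta)\ge\eta-2\delta$. Averaging over $\theta$, we obtain $r\operatorname{tr}U\ge\eta-2\delta$. Consequently $\delta\ge\eta/3\ge\frac16\sqrt{n\varepsilon}$. □

This cone depends on $\varepsilon$. For a fixed cone we use a different construction. We add a small odd nonlinear mapping to a sublinear one whose scalarizations are flat only in thin tubes around lines. The perturbation is almost linear inside each tube, but no single linear operator matches it in all the tubes.

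**Proposition 4.1.** *Let $(V,|\cdot|)$ be a Euclidean space of dimension at least two. Let $\ell_1,\dots,\ell_N\in V^*$ and $c_1,\dots,c_N\in Y_+$. For $z\in\Lambda$ put*

$$V_z:=\{x\in V:\ \ell_i(x)=0\text{ whenever }z(c_i)>0\}.$$

*Assume the following.*

(H1) *$\dim V_z\le1$ for every $z\in\Lambda$.*

(H2) *There are $z_j\in\Lambda$ and $v_j\in V_{z_j}$, $1\le j\le m$, such that $\sum_jz_j(\mu(v_j))$ vanishes for every linear $\mu:V\to Y$, but is nonzero for some odd, positively homogeneous $\mu:V\to Y$ of class $C^2$ on $V\setminus\{0\}$.*

*If $\dim X>\dim V$, there is $c>0$ such that $\Delta(\varepsilon)\ge c\sqrt\varepsilon$ for all small $\varepsilon$.*

*Proof.* By Remark 3.1 we may take $X=\mathbb R\times V$ with the norm $\max\{|t|,|x|\}$. After a common rescaling, $|v_j|\le1$ for all $j$.

Replace the nonlinear mapping $\mu$ in (H2) by a small multiple of suitable sign. We may then assume that

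$$\sum_jz_j(\mu(v_j))=-a<0,\qquad z\mu+|\cdot|\ \text{ is sublinear for all }z\in\Lambda.$$

For the second property, note that at a unit vector $x$ the Hessians of $z\mu$ and $|\cdot|$ both annihilate $x$, and the second is the identity on $x^\perp$. This gives convexity on lines that miss $0$, and then on all lines by continuity.

By (H1) and the compactness of $\Lambda$, we may multiply the $c_i$ by a large constant so that, for each $z\in\Lambda$, the space

$$W_z:=\bigcap_{i\in I_z}\ker\ell_i,\qquad\text{where } I_z:=\{i:z(c_i)\ge1\},$$

has dimension at most one. In particular $I_z\ne\emptyset$. Let $\pi_z$ be the orthogonal projection onto $W_z$. Since $\mu$ is odd and homogeneous, $\lambda_z:=z\mu\pi_z$ is linear. The mapping $\mu$ is Lipschitz, and only finitely many sets $I_z$ occur. Hence there is $C\ge1$, independent of $z$, such that

$$|z\mu(x)-\lambda_z(x)|\le C\nu_z(x),\qquad\text{where }\nu_z(x):=\max_{i\in I_z}|\ell_i(x)|.\tag{4.2}$$

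For $0<\eta\le1/(2C)$, set

$$\psi_i(t,x):=|\ell_i(x)|+\eta|x|-\eta t,\qquad q(t,x):=\eta\mu(x)+\sum_{i=1}^N\psi_i^+(t,x)\,c_i,$$

where $\psi_i^+=\max\{0,\psi_i\}$. For $z\in\Lambda$, the two functions

$$\Gamma_z:=\max_{\emptyset\ne J\subseteq I_z}\Big(\eta z\mu+\sum_{i\in J}\psi_i\Big),\qquad R_z:=\sum_{i\in I_z}(z(c_i)-1)\psi_i^++\sum_{i\notin I_z}z(c_i)\psi_i^+$$

are sublinear, and $zq=\max\{\eta z\mu,\Gamma_z\}+R_z$. We claim that the sublinear function $g_z:=\max\{\eta\lambda_z,\Gamma_z\}+R_z$ satisfies

$$|zq(t,x)-g_z(t,x)|\le2C\eta^2|t|.\tag{4.3}$$

If $\nu_z(x)<2\eta|t|$, this follows from (4.2). Otherwise

$$\Gamma_z(t,x)\ge\eta z\mu(x)+\tfrac12\nu_z(x)\ge\eta\max\{z\mu(x),\lambda_z(x)\},$$

so $zq(t,x)=g_z(t,x)$. This proves (4.3).

Lemma 4.1 therefore applies to $f(t,x):=q(t,x)+2C\eta^2|t|e$. It gives $\omega(F_f)\le4C\eta^2$ and $L(F_f)\le M$, with $M$ independent of $\eta$.

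Let $T$ satisfy (4.1) for $h=(1,0)$. Since $g_z(1,0)=0$, we have $z_jT(1,0)\ge0$. For each $i$, either $z_j(c_i)=0$ or $\psi_i^+(1,v_j)=0$. Hence

$$z_jT(0,v_j)\le z_jT(1,v_j)\le\eta z_j\mu(v_j)+2C\eta^2+\delta(F_f).$$

By (H2), the left-hand sides have sum zero. It follows that $\delta(F_f)\ge a\eta/m-2C\eta^2$. The mappings $F_f/M$, with $\varepsilon=4C\eta^2/M$, give the result. □

**Theorem 4.2.** *The worst error $\Delta(\varepsilon)$ has exact order $\sqrt\varepsilon$ as $\varepsilon\to0$ in each of the following cases.*

(i) *$n\ge3$ and $Y_+=\{(\alpha_1,\alpha_2,\alpha_3,\tau)\in\mathbb R^4:\ \alpha_i\ge|\tau|,\ i=1,2,3\}$.*

(ii) *$n\ge5$ and $Y_+=\mathbb S^k_+$ with $k\ge3$.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound we check the hypotheses of Proposition 4.1.

(i) Take $V=\mathbb R^2$, $v_1=(1,0)$, $v_2=(0,1)$ and $v_3=(-1,-1)$. Let $\ell_i$ have kernel $\mathbb Rv_i$. Let $c_1,c_2,c_3$ be the first three coordinate vectors of $\mathbb R^4$, and take $e=c_1+c_2+c_3$. Each $z\in\Lambda$ is positive at some $c_i$, so (H1) holds.

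For (H2), use the six pairs $(\alpha_i+\tau,v_i)$ and $(\alpha_i-\tau,-v_i)$. For odd $\mu$, the sum in (H2) equals $2\sum_i\tau(\mu(v_i))$. It vanishes for linear $\mu$, because $v_1+v_2+v_3=0$. It equals $-1$ for $\mu(x)=(0,0,0,x_1^2x_2/|x|^2)$.

(ii) By Remark 3.1 we may assume that $k=3$. Identify $Y$ with the space of quadratic forms on the real polynomials $u$ of degree at most two. Put

$$V:=\Big\{x=(x_0,\dots,x_4):\sum_ax_a=0\Big\},\qquad\ell_a(x):=x_a,\qquad c_a(u):=u(a)^2\quad(0\le a\le4).$$

Each $z\in\Lambda$ is a sum of evaluations $y\mapsto y(u)$ at nonzero polynomials. Hence $z(c_a)=0$ for at most two values of $a$, which gives (H1).

Let $\mathbf e_a$ be the coordinate vectors of $\mathbb R^5$. Put $u_{ab}(s)=(s-a)(s-b)$ and $\gamma_a=(-1)^a\binom4a$. For $a<b$, define

$$z_{ab}(y):=\frac{y(u_{ab})}{e(u_{ab})},\qquad v_{ab}:=e(u_{ab})\,\gamma_a\gamma_b\,(a-b)(\mathbf e_a-\mathbf e_b)\in V_{z_{ab}}.$$

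A linear $\mu$ has the form $\mu(x)=\sum_ax_ay_a$ with $y_a\in Y$. In that case

$$\sum_{a<b}z_{ab}(\mu(v_{ab}))=\sum_{a=0}^4\gamma_a\sum_{b=0}^4\gamma_b\,(a-b)\,y_a(u_{ab})=0,$$

because each inner sum is the fourth difference of a polynomial in $b$ of degree at most three. On the other hand, $\mu(x)=x_0^2x_1|x|^{-2}e$ vanishes at every $v_{ab}$ except $v_{01}$, where it is a nonzero multiple of $e$. Thus (H2) holds. □

**Remark 4.1.** In case (i), the square root persists under the stronger requirement that the values of $F$ have small diameter. Take $f$ from the proof of Proposition 4.1, and let $g_i^\pm$ be the minorants attached to $\alpha_i\pm\tau$, with error $\varepsilon'=4C\eta^2$. Put $m_i=(g_i^++g_i^-)/2$ and $\tau_i=(g_i^+-g_i^-)/2$. For $x\in X$, let

$$F(x):=\Big\{\big((m_i(x)+|\tau-\tau_i(x)|)_{i=1}^3,\ \tau\big):\ \min_i\tau_i(x)\le\tau\le\max_i\tau_i(x)\Big\}.$$

Each $\tau_i(x)$ is within $\varepsilon'\|x\|/2$ of the last coordinate of $f(x)$, so $\operatorname{diam}F(x)\le2\varepsilon'\|x\|$. Also,

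$$F(x)+Y_+=\{(\alpha,\tau):\alpha_i\pm\tau\ge g_i^\pm(x),\ i=1,2,3\}\ni f(x).$$

Hence $F$ is admissible, $L(F)\le M$, and $g_z\le d_z\le zf$ for the six forms used in (H2). The lower bound for the defect therefore applies to $F$ unchanged.

### 4.2. Two variables

When $n=2$, the worst error is governed by the order intervals of $Y$.

**Definition 4.1.** For $0<\eta\le1$, let $\kappa(\eta)$ be the least constant such that

$$\operatorname{dist}(y,[-b,b])\le\kappa(\eta)\gamma$$

whenever $\eta e\le b\le e$, $\gamma>0$ and $y\in[-b-\gamma e,b+\gamma e]$. Put

$$\Phi(\varepsilon):=\inf_{0<\eta\le1}\big(\eta+\varepsilon\kappa(\eta)\big).$$

The function $\kappa$ is nonincreasing, and $1\le\kappa(\eta)\le1/\eta$. The lower bound comes from $b=e$, and the upper bound from $\frac{\eta}{\eta+\gamma}y\in[-b,b]$.

**Theorem 4.3.** *Let $\dim X=2$ and $\dim Y\ge2$. Then*

$$\tfrac1{20}\Phi(\varepsilon)\le\Delta(\varepsilon)\le100\,\Phi(\varepsilon),\qquad0<\varepsilon\le1.$$

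*Proof.* Given a unit vector $h$, choose $h^*$ with $\|h^*\|=h^*(h)=1$ and a unit vector $v\in\ker h^*$. If $x=th+sv$, then $|t|\le\|x\|$ and $|s|\le2\|x\|$.

*Upper bound.* Let $F$ be admissible with $L(F)\le1$, and let $f$ satisfy (2.2). Fix $\eta\in(0,1]$ and write $\kappa=\kappa(\eta)$. For $0<s\le1$, put

$$\alpha_z(s):=\frac{d_z(h)-d_z(h-sv)}s,\qquad\beta_z(s):=\frac{d_z(h+sv)-d_z(h)}s.$$

Then $\alpha_z$ is nonincreasing, $\beta_z$ is nondecreasing, and $-1\le\alpha_z\le\beta_z\le1$. Let $I_s:=[a_s,b_s]$, where

$$a_s:=\frac{f(h)-f(h-sv)-2\varepsilon e}s,\qquad b_s:=\frac{f(h+sv)-f(h)+2\varepsilon e}s.$$

By (2.2), both $z(b_s)-\beta_z(s)$ and $\alpha_z(s)-z(a_s)$ lie between $\varepsilon/s$ and $4\varepsilon/s$. Consequently

$$\frac\varepsilon se\le\frac{b_s-a_s}2\le\Big(1+\frac{4\varepsilon}s\Big)e,\qquad I_{s/2}\subseteq\Big[a_s-\frac{7\varepsilon}se,\ b_s+\frac{7\varepsilon}se\Big].$$

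Put $s_0:=\min\{1,\varepsilon/(5\eta)\}$. If $\varepsilon<s\le s_0$, then $\eta e\le(b_s-a_s)/10\le e$. After a translation and a dilation, Definition 4.1 shows that every point of $I_{s/2}$ is then within $7\kappa\varepsilon/s$ of $I_s$.

Let $s_j=2^{-j}s_0$, and let $J\ge0$ be the first index with $s_J\le\varepsilon$. Choose $y_J\in I_{s_J}$. For $j=J-1,\dots,0$, choose $y_j\in I_{s_j}$ with $\|y_j-y_{j+1}\|\le7\kappa\varepsilon/s_j$. Summing a geometric series gives $\|y_0-y_j\|\le7\kappa\varepsilon/s_j$. Hence

$$z(y_0)\le\beta_z(s_j)+11\kappa\varepsilon/s_j,\qquad0\le j\le J.\tag{4.4}$$

We now bound $s(z(y_0)-\beta_z(s))$ for $0<s\le1$.

- If $s>s_0$, it is at most $4\varepsilon/s_0=20\eta$, because $y_0\in I_{s_0}$.
- If $s_J\le s\le s_0$, it is at most $22\kappa\varepsilon$, by (4.4) with $s_j\le s\le2s_j$.
- If $s<s_J$, it is at most $2\varepsilon+11\kappa\varepsilon$, by (4.4) with $j=J$.

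The same bounds hold for $s(\alpha_z(s)-z(y_0))$. Define $T$ by $Th=f(h)$ and $Tv=y_0$, and put $E:=23(\eta+\kappa\varepsilon)$. Then

$$z(Th)\ge d_z(h),\qquad zT(h+sv)\le d_z(h+sv)+E\quad\text{for }|s|\le1.$$

If $\|x\|=1/3$, then $h+x=t(h+sv)$ with $2/3\le t\le4/3$ and $|s|\le1$. Therefore

$$z(Tx)\le d_z(h+x)-d_z(h)+\tfrac43E\le d_z(x)+4E\|x\|.$$

Theorem 3.1(d) gives $\delta(F)\le92(\eta+\kappa\varepsilon)$, as required.

*Lower bound.* We first prove that

$$8\Delta(\varepsilon)\ge\min\{\eta,(\kappa(\eta)-2)\varepsilon\}\qquad\text{if }2\varepsilon\le\eta\le1.\tag{4.5}$$

Let $0<K<\kappa(\eta)$. By Definition 4.1 and separation, there are $b\in[\eta e,e]$, $\gamma>0$ and a form $y^*$ of norm one such that

$$\phi(t):=\max\{y^*(y):y\in[-b-te,b+te]\}$$

satisfies $\phi(\gamma)-\phi(0)>K\gamma$. Since $\phi$ is concave on $[-\eta,\infty)$, we get $\phi(0)-\phi(-\eta/2)\ge K\eta/2$. Thus some $y\in[-b,b]$ is at distance at least $K\eta/2$ from

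$$I:=\big[-b+\tfrac\eta2e,\ b-\tfrac\eta2e\big].$$

Put $r=2\varepsilon/\eta\le1$, and define

$$q(th+sv):=|s+rt|\frac{b+y}2+|s-rt|\frac{b-y}2,$$

$$f(th+sv):=q(th+sv)+\eta(r|t|-|s|)e.$$

For $z\in\Lambda$, the function $g_z:=(1-\eta/z(b))\,zq$ is sublinear. Since $zq/z(b)$ differs from $|s|$ by at most $r|t|$, we have

$$0\le zf-g_z\le2\eta r|t|=4\varepsilon|t|,\qquad zf\le|s|+2|t|.$$

By Lemma 4.1, $\omega(F_f)\le4\varepsilon$ and $L(F_f)\le4$. Hence $\delta:=\delta(F_f)\le4\Delta(\varepsilon)$.

If $\delta>\eta/2$, then (4.5) holds. Otherwise, let $T$ satisfy (4.1). From $f(\pm v)=b-\eta e$ we obtain $Tv\in I$. From

$$f(h\pm rv)=r(b\pm y),\qquad g_z(h)=r(z(b)-\eta),\qquad\|h\pm rv\|\le2,$$

we obtain $\pm r(Tv-y)\le(2\delta+r\eta)e$. Therefore

$$K\eta/2\le\|Tv-y\|\le2\delta/r+\eta,$$

that is, $\delta\ge(K-2)\varepsilon/2$. Letting $K\uparrow\kappa(\eta)$ proves (4.5).

Finally, put $D=\Delta(\varepsilon)$. By Example 3.1, $D\ge\varepsilon$. If $9D>1$, then $\Phi(\varepsilon)\le2<18D$. Otherwise (4.5) with $\eta=9D$ gives $(\kappa(\eta)-2)\varepsilon\le8D$, and so $\Phi(\varepsilon)\le19D$. □

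**Corollary 4.1.** *Let $\dim X=2$ and $\dim Y\ge2$. Then $\Delta(\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$ if and only if $Y_+$ is polyhedral.*

*Proof.* By Theorem 4.3 and the monotonicity of $\kappa$, the estimate holds exactly when $\kappa$ is bounded.

Suppose that $Y_+$ is polyhedral. Then $[-b,b]$ is defined by the inequalities $\pm z_i(y)\le z_i(b)$, where the $z_i$ are the vertices of $\Lambda$. Hoffman's theorem [12] bounds the distance to the solution set of a consistent linear system by a multiple of the largest violation, with a constant independent of the right-hand side. So $\kappa$ is bounded.

Conversely, suppose that $\kappa\le C$. By translation, dilation and a limit $\eta\downarrow0$, we have $\operatorname{dist}(y,[a,b])\le C\gamma$ whenever $a\le b$ and $y\in[a-\gamma e,b+\gamma e]$.

Let $z_1\ne z_2$ be exposed points of $\Lambda$. Choose $c_i\in Y_+$ such that $z\mapsto z(c_i)$ vanishes on $\Lambda$ exactly at $z_i$. Choose $u\in Y$ with $z_1(u)=1$ and $z_2(u)=-1$. For small $t>0$,

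$$-c_2-2te\le tu\le c_1+2te.$$

Indeed, $z(u)\le2$ near $z_1$, while $z(c_1)$ is bounded away from zero on the rest of $\Lambda$. The left inequality is similar.

The form $z_1-z_2$ is nonpositive on $[-c_2,c_1]$ and equals $2t$ at $tu$. Hence $2t\le2Ct\|z_1-z_2\|$. The exposed points of $\Lambda$ are thus $1/C$-separated, so there are finitely many. By Straszewicz's theorem [17, Theorem 18.6] they are dense among the extreme points. Therefore $\Lambda$ is a polytope. □

**Corollary 4.2.** *Let $\dim X=2$, let $Y_+=\mathbb S^k_+$ with $k\ge2$, and let $e$ be the identity matrix. Then*

$$\tfrac1{40}\,\varepsilon^{2/3}\le\Delta(\varepsilon)\le300\,\varepsilon^{2/3},\qquad0<\varepsilon\le1.$$

*Proof.* The norm of $Y$ is the operator norm. Let $\eta e\le b\le e$ and $B=b+\gamma e$. The elements of $[-B,B]$ are the matrices $y=B^{1/2}cB^{1/2}$ with $c$ symmetric and $\|c\|\le1$. For such $y$, the matrix $y'=b^{1/2}cb^{1/2}$ lies in $[-b,b]$.

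The difference $R=B^{1/2}-b^{1/2}$ satisfies $\|R\|\le\min\{\gamma/(2\sqrt\eta),\sqrt\gamma\}$. Hence

$$\|y-y'\|\le2\|R\|+\|R\|^2\le2\gamma/\sqrt\eta.$$

For $b=\operatorname{diag}(\eta,1,\dots,1)$, the largest $(1,2)$ entry on $[-B,B]$ is $\sqrt{(\eta+\gamma)(1+\gamma)}$. Its derivative at $\gamma=0$ is at least $1/(2\sqrt\eta)$. We conclude that

$$\frac1{2\sqrt\eta}\le\kappa(\eta)\le\frac2{\sqrt\eta}.$$

Thus $\frac12\varepsilon^{2/3}\le\Phi(\varepsilon)\le3\varepsilon^{2/3}$, and Theorem 4.3 applies. □

The square root can occur for a fixed cone even with two variables.

**Example 4.1.** Let $Y$ consist of the pairs $(u,\tau)$, where $u$ is a polynomial of degree at most two and $\tau\in\mathbb R$. Put

$$Y_+:=\{(u,\tau):u(t)\ge|\tau|t^2\text{ on }[0,1]\},\qquad e:=(1,0).$$

For $0<s\le1$, take $\eta=s^2/8$ and $b=(\frac12(t-s)^2+\eta,\,0)\in[\eta e,e]$. Since $t^2\le2(t-s)^2+2s^2$, the point $(0,\frac14)$ lies in $[-b-3\eta e,b+3\eta e]$. Evaluation at $t=s$ shows that $|\tau|\le\frac18$ on $[-b,b]$. As $\|(u,\tau)\|\ge|\tau|$, we get $\kappa(\eta)\ge1/(24\eta)$ for $\eta\le\frac18$. By Theorem 4.3, $\Delta(\varepsilon)$ has order $\sqrt\varepsilon$ when $n=2$.

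**Remark 4.2.** The exact order for $\mathbb S^k_+$ is not determined here when $k=2$ and $n\ge3$, or when $k\ge3$ and $n\in\{3,4\}$. In these cases our results place it between $\varepsilon^{2/3}$ and $\varepsilon^{1/2}$.

## 5. APPLICATION TO $\sigma$-EFFICIENT SOLUTIONS

Let $F$ be admissible, let $G$ be $Y_+$-convex with $0\in G(0)$, and let $S\subseteq X$ be a convex set containing $0$. Consider the problem

$$(\mathrm P)\qquad\text{Minimize }G(x)+F(x),\quad x\in S.$$

For $T\in L(X,Y)$, let $(\mathrm P_T)$ be the problem obtained by replacing $F$ with $T$. The defect is the exact tolerance needed for this linearization to preserve efficiency.

**Theorem 5.1.** *Let $F$ be admissible and $\sigma\in\{w,p\}$.*

(i) *Let $\delta\ge\delta(F)$, for example $\delta=3\sqrt{nL(F)\omega(F)}$. If $(0,0)$ is a $\sigma$-efficient solution of $(\mathrm P)$, then it is a $\sigma$-efficient solution of $(\mathrm P_T)$ for some $T\in\partial^s_\delta F$.*

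(ii) *Let $0\le\delta<\delta(F)$. Then this conclusion fails for $S=X$ and some $G$ that is the sum of a linear mapping and a fixed ball.*

*Proof.* (i) Let $G_S$ equal $G$ on $S$ and be empty elsewhere. The hypothesis says that $0\in\partial^\sigma(G_S+F)$. By Theorem 3.1, some $T\in\partial^s_\delta F$ satisfies $-T\in\partial^\sigma G_S$. This is the conclusion.

(ii) By Theorem 3.1, there are $z\in\Lambda^\sigma$ and $\xi\in\partial(zF)\setminus z\,\partial^s_\delta F$. Take $G(x):=D_z-\xi(x)e$, with $D_z$ as in the proof of that theorem. Then $z(G+F)$ is nonnegative, so $(0,0)$ is $\sigma$-efficient for $(\mathrm P)$.

If $(0,0)$ is also $\sigma$-efficient for $(\mathrm P_T)$, the form given by Theorem 2.1(i) is nonnegative on $D_z$, and so equals $z$. It follows that $zT=\xi$. Hence $T\notin\partial^s_\delta F$. □

The lower bounds of Section 4 are therefore also lower bounds on the accuracy of this optimality condition.
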